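\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\rmax}{r_{\max}}

\title{Constrained Mean-Field Games: Existence under a Repair Condition\\
and Optimal-Order Approximation by Markov Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Lyu proved that a finite-state, finite-horizon constrained mean-field game has an equilibrium when agents can meet their constraints with a margin against every population flow. For Lipschitz data, they showed that it yields an $O(1/\sqrt N)$-Nash equilibrium of the $N$-player game. We improve both results. For continuous data, an equilibrium exists whenever an agent in a population that violates the constraints can reduce its own violation at a rate bounded away from zero. This condition allows equality constraints, as well as flows against which no policy is feasible. For Lipschitz data, under a slack condition that is still weaker than strict feasibility, we then add a Gaussian correction to the mean-field game. For large $N$ the corrected game has equilibria, and they are exactly feasible $O(1/N)$-Nash equilibria of the $N$-player game in which players observe only their own states. No differentiability, monotonicity or uniqueness is assumed. The order $1/N$ is optimal among all profiles of Markov policies, and without the correction the order $1/\sqrt N$ cannot be improved in general.
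\end{abstract}

\section{Introduction}

Stochastic games with many players are rarely solvable directly. Mean-field games (MFGs) \cite{HMC,LL} replace them by the problem of one agent facing a deterministic population. Two facts justify this replacement: the limit problem has an equilibrium, and that equilibrium performs well in the finite game.

Both facts become delicate when agents must respect budgets for risk, delay or exposure, because the population then determines which policies are allowed. Hu and Lyu \cite{HL} formulated such constrained mean-field games (CMFGs) in discrete time. Their existence theorem \cite[Theorem 3.1]{HL} assumes \emph{strict feasibility}: against every population flow, an agent can meet its budgets with a margin. Their approximation theorem \cite[Theorem 5.1]{HL} bounds the incentive to deviate and the constraint violation in the $N$-player game by $O(1/\sqrt N)$.

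Strict feasibility rules out all equality constraints. It also fails whenever a reckless population can exhaust the budget of a careful agent, as often happens with congestion or contagion. It is therefore natural to ask what existence requires, and how accurate a mean-field policy can be.

\paragraph{Our work and approach.}
We replace strict feasibility by a condition on the \emph{repair rate}, the rate at which an agent can reduce its violation by departing from the policy of an infeasible population. If the data are continuous and this rate is bounded away from zero, an equilibrium exists (Theorem~\ref{thm:exist}). The condition is necessary and sufficient for one penalty weight to enforce the constraints for all rewards bounded by one. For a single constraint whose cost-minimizing MFG has a unique equilibrium flow, it is also necessary for existence under all rewards, except possibly at one threshold (Corollary~\ref{cor:threshold}).

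For the finite game we assume Lipschitz data and a \emph{relative slack} condition, which lies between strict feasibility and the repair condition. We average the coefficients of the CMFG along a population recursion driven by Gaussian noise of size $N^{-1/2}$. For large $N$, this corrected game has equilibria, and they are exactly feasible $O(1/N)$-Nash equilibria (Theorem~\ref{thm:N}). The constants are explicit and polynomial in the numbers of states and actions.

Finally, we show that the order $1/N$ is optimal in the policy class of \cite{HL}. In one game with affine data, every profile of Markov policies, symmetric or not, leaves some player a gain of at least $1/(2N)$. In a second game the uncorrected equilibria have error of order $1/\sqrt N$, so a correction is needed (Theorem~\ref{thm:lower}).

\paragraph{Related work.}
The closest work is \cite{HL}, whose model we use. Slater conditions imposed against all strategies of the opponents are standard for constrained Markov games \cite{AS}. MFGs with state or terminal constraints are studied in \cite{CC,CDV}.

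For games with finitely many players, Jordan and Kamgarpour \cite{JK} allow empty feasible response sets, but require all players to share the same constraints. Reulke, Touati and El-Azouzi \cite{RTE} study limits of penalized equilibria, which may be infeasible. Our existence argument adapts exact penalization for generalized Nash problems \cite{FK,BP}. The repair condition is a descent condition of the kind used in that theory, and relative slack is a mean-field form of the extended Mangasarian--Fromovitz condition \cite{FK,KS}.

For unconstrained discrete-time MFGs, see \cite{SBR} for the approximation property and \cite{YGH} for upper and lower bounds on the error of the uncorrected equilibrium. For smooth population models, expectations are known to be accurate to order $1/N$ \cite{GLM}. Gaussian approximation of population chains goes back at least to Kurtz \cite{Ku}. Yan, Wang and Ying \cite{YWY} used it to reach an $\tilde O(1/N)$ optimality gap in restless bandits, a centralized control problem. We know of no earlier $O(1/N)$ equilibrium guarantee for decentralized Markov policies under Lipschitz continuity alone, even without constraints.

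\paragraph{Organization of the paper.}
Section~\ref{sec:setup} recalls the model. Section~\ref{sec:exist} proves existence and compares the feasibility conditions. Section~\ref{sec:N} states the finite-player results, which are proved in Appendix~\ref{app}.

\section{Constrained Mean-Field Games}\label{sec:setup}

Let $\T=\{0,\dots,T\}$, and let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. Put $\X=\mathcal S\times\mathcal A$ and $n=|\X|$. Agents start from $\mu_0\in\Delta(\mathcal S)$. An agent at $x=(s,a)$, in a population with distribution $\ell\in\Delta(\X)$, receives $r_t(x,\ell)\in\R$, pays $c_t(x,\ell)\in\R^k$, and moves according to $p_t(\cdot\,|\,x,\ell)$. The threshold is $\gamma_0\in\R^k$, and $\rmax=\sup|r|$. Inequalities and maxima of vectors are entrywise, and a scalar added to a vector is added to each entry.

Let $\Pi$ be the compact convex set of Markov policies $\pi_t(a\,|\,s)$. For a flow $L\in\Delta(\X)^{\T}$, the \emph{occupation measure} $\Psi(\sigma,L)$ lists the laws of $x_t$ under the policy $\sigma$ and the kernels $p_t(\cdot\,|\,\cdot,L_t)$. These measures form a polytope $D(L)$, which does not grow if policies may use the agent's own history \cite{Al}. Write
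\[
r_L^\top d=\sum_{t,x}r_t(x,L_t)d_t(x),\qquad c_Ld=\sum_{t,x}c_t(x,L_t)d_t(x).
\]
The agent's constrained Markov decision process (CMDP) is the linear program
\begin{equation}\label{eq:cmdp}
\text{maximize}\quad r_L^\top d\qquad\text{subject to}\quad d\in D(L),\quad c_Ld\le\gamma_0 .
\end{equation}
For $\pi\in\Pi$, forward recursion gives a unique flow $L=\Psi(\pi)$ with $L=\Psi(\pi,L)$. We call such flows \emph{induced}.

\begin{definition}[Nash equilibrium of CMFGs \cite{HL}]
A policy $\pi$, or its flow $L=\Psi(\pi)$, is a Nash equilibrium (NE) if $d=L$ solves \eqref{eq:cmdp}.
\end{definition}

With $L=\Psi(\pi)$, set $V(\sigma,\pi)=r_L^\top\Psi(\sigma,L)$ and $C(\sigma,\pi)=c_L\Psi(\sigma,L)$. We call $(\pi,\lambda)\in\Pi\times\R^k_+$ a \emph{KKT pair} of $(V,C,\gamma)$ if
\begin{gather}
\pi\ \text{ maximizes }\ \sigma\mapsto V(\sigma,\pi)-\lambda^\top C(\sigma,\pi),\label{eq:kkt1}\\
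C(\pi,\pi)\le\gamma,\qquad \lambda^\top\big(C(\pi,\pi)-\gamma\big)=0.\label{eq:kkt2}
\end{gather}
By linear programming duality, $\pi$ is an NE if and only if it belongs to a KKT pair of $(V,C,\gamma_0)$.

The strict feasibility condition of \cite[Assumption 1]{HL} reads as follows.
\begin{itemize}
\item[(SF)] There is $\delta_0>0$ such that, for every flow $L$ and every $i$, some $d^{(i)}\in D(L)$ satisfies $c_Ld^{(i)}\le\gamma_0$ and $[c_Ld^{(i)}]_i\le[\gamma_0]_i-\delta_0$.
\end{itemize}

\begin{example}[Errands during an epidemic]\label{ex:errand}
There is one state, and $|\T|\ge2$. In each period an agent goes out or stays home. Let $u_t$ be its probability of going out, and let $m_t$ be the fraction of the population that does so. The agent needs one trip in expectation and has an exposure budget $b$:
\[
\sum_t u_t\ge1,\qquad \sum_t u_tm_t\le b .
\]
Testing against $m\equiv1$ shows that (SF) requires $b>1$, and that for $b<1$ some flows admit no feasible policy. If the first constraint is an equality, (SF) fails for every $b$.

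In both versions, a feasible induced flow satisfies $1/|\T|\le\sum_tm_t^2\le b$. So there is no NE when $b<1/|\T|$. When $b=1/|\T|$, the only candidate is $m\equiv1/|\T|$, and every $u$ with $\sum_tu_t=1$ is feasible against it. It is therefore not an NE if only trips at time $0$ are rewarded. We show in Section~\ref{sec:compare} that both versions have an NE for every continuous reward as soon as $b>1/|\T|$.
\end{example}

\section{Mean-Field Games without Strict Feasibility}\label{sec:exist}

\subsection{Existence of Nash Equilibrium under a Repair Condition}

We keep the continuity assumption of \cite{HL} throughout.

\begin{assumption}[Continuity]\label{ass:cont}
The functions $p$, $r$ and $c$ are continuous in $\ell$.
\end{assumption}

The violation of $d$ against $L$ is
\[
G(d,L)=\max\Big\{0,\ \max_i\,[c_Ld-\gamma_0]_i\Big\}.
\]
The \emph{repair rate} $\kappa(L)$ of an induced flow $L$ is the least $\theta\ge0$ such that
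\[
G(L,L)-G(d,L)\le\theta\,\|d-L\|_1\qquad\text{for all }d\in D(L).
\]
Let $\kappa=\inf\{\kappa(L): L\text{ induced},\ G(L,L)>0\}$, where $\inf\emptyset=\infty$. This number does not depend on the reward.

\begin{assumption}[Repair condition]\label{ass:repair}
$\kappa>0$.
\end{assumption}

The agent is only asked to reduce its violation. It need not be able to remove it, and nothing is required at flows that are feasible or not induced. For $M>0$, we call an induced flow $L$ an \emph{$M$-penalized equilibrium} if $d=L$ maximizes $r_L^\top d-M\,G(d,L)$ over $D(L)$.

\begin{theorem}[Existence of NE in CMFGs]\label{thm:exist}
Let Assumption~\ref{ass:cont} hold.
\begin{enumerate}[1)]
\item Under Assumption~\ref{ass:repair}, the CMFG has an NE with a multiplier satisfying $\|\lambda\|_1\le\rmax/\kappa$. For every $M>\rmax/\kappa$, $M$-penalized equilibria exist, and all of them are NEs.
\item Let $M>0$ and $M\kappa<1$. Then some reward that is independent of the population and has $\rmax\le1$ admits an infeasible $M$-penalized equilibrium. If Assumption~\ref{ass:repair} fails, this holds for every $M>0$.
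\end{enumerate}
\end{theorem}

\begin{remark}
Example 1 of \cite{HL}, at threshold $0.5$, has no NE although every flow admits a feasible policy. There the violation is $0.45\,um$, where $u$ and $m$ are the individual and population probabilities of going out. The repair rate is $O(m)$ as $m\downarrow0$, so $\kappa=0$, in agreement with the theorem.
\end{remark}

The proof uses the following lemma. It applies the usual fixed-point argument for greedy policies (see, e.g., \cite{CK}) to the Lagrangian. We state it in a form that also covers the corrected game of Section~\ref{sec:N}.

\begin{lemma}[Lagrangian fixed point]\label{lem:fp}
Consider MDP data $(p^\pi,r^\pi,c^\pi)$ that depend continuously on $\pi\in\Pi$. Let $V(\sigma,\pi)$ and $C(\sigma,\pi)$ be the total expected reward and cost of $\sigma$ in this MDP. For every $\gamma\in\R^k$ and every nonempty compact convex $\Lambda\subset\R^k_+$, there is $(\pi,\lambda)\in\Pi\times\Lambda$ such that \eqref{eq:kkt1} holds and $\lambda$ maximizes $\nu^\top(C(\pi,\pi)-\gamma)$ over $\nu\in\Lambda$.
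\end{lemma}

\begin{proof}
Let $Q^{\pi,\lambda}$ be the optimal $Q$-function for the kernels $p^\pi$ and the reward $r^\pi-\lambda^\top c^\pi$. By backward induction it is continuous in $(\pi,\lambda)$. Map $(\pi,\lambda)$ to the set of $(\sigma,\nu)\in\Pi\times\Lambda$ such that each $\sigma_t(\cdot\,|\,s)$ is supported on $\arg\max_aQ_t^{\pi,\lambda}(s,a)$ and $\nu$ maximizes $\nu^\top(C(\pi,\pi)-\gamma)$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. Greedy policies are optimal, which gives \eqref{eq:kkt1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
1) Let $M>\rmax/\kappa$ and $\Lambda=\{\nu\ge0:\|\nu\|_1\le M\}$, so that
\[
M\,G(d,L)=\max_{\nu\in\Lambda}\nu^\top(c_Ld-\gamma_0).
\]
Apply Lemma~\ref{lem:fp} with $\gamma=\gamma_0$ to the data evaluated along $\Psi(\pi)$. For the resulting pair, put $L=\Psi(\pi)$. Every $d\in D(L)$ satisfies
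\[
r_L^\top d-M\,G(d,L)\le r_L^\top d-\lambda^\top(c_Ld-\gamma_0)\le r_L^\top L-\lambda^\top(c_LL-\gamma_0)=r_L^\top L-M\,G(L,L).
\]
Thus $L$ is an $M$-penalized equilibrium.

Now let $L$ be any $M$-penalized equilibrium. Then
\[
M\big(G(L,L)-G(d,L)\big)\le r_L^\top(L-d)\le\rmax\|d-L\|_1\qquad\text{for all }d\in D(L).
\]
Hence $\kappa(L)\le\rmax/M<\kappa$, which forces $G(L,L)=0$. The penalty vanishes at all feasible $d$, so $L$ solves \eqref{eq:cmdp}.

For the pair constructed above, $\lambda^\top(c_LL-\gamma_0)=M\,G(L,L)=0$. It is therefore a KKT pair with $\|\lambda\|_1\le M$. The set of KKT pairs is closed, so letting $M\downarrow\rmax/\kappa$ along a subsequence gives the stated bound.

2) Choose an induced $L$ with $G(L,L)>0$ and $M\kappa(L)<1$. Then
\[
\min_{d\in D(L)}\ \max_{\|h\|_\infty\le1}\big[M\,G(d,L)-h^\top(d-L)\big]
=\min_{d\in D(L)}\big[M\,G(d,L)+\|d-L\|_1\big]=M\,G(L,L).
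\]
The first bracket is continuous, convex in $d$ and affine in $h$. By the minimax theorem, some $h$ with $\|h\|_\infty\le1$ satisfies
\[
h^\top d-M\,G(d,L)\le h^\top L-M\,G(L,L)\qquad\text{for all }d\in D(L).
\]
Take $r_t(x,\ell)=h_t(x)$.
\end{proof}

\subsection{Comparison of Feasibility Conditions and Sharp Thresholds}\label{sec:compare}

The next condition is often easier to check than Assumption~\ref{ass:repair}. On each constraint, the agent must do better than either the budget or the population.

\begin{assumption}[Relative slack]\label{ass:slack}
There is $\delta>0$ such that for every $\pi\in\Pi$ some $\sigma\in\Pi$ satisfies
\[
C(\sigma,\pi)\le\max\{\gamma_0,\,C(\pi,\pi)\}-\delta .
\]
\end{assumption}

By continuity and compactness of $\Pi$, it suffices to find for each $\pi$ a policy $\sigma$ with $C(\sigma,\pi)<\max\{\gamma_0,C(\pi,\pi)\}$ in every entry.

\begin{proposition}\label{prop:compare}
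Let Assumption~\ref{ass:cont} hold.
\begin{enumerate}[1)]
\item \textnormal{(SF)} implies Assumption~\ref{ass:slack} with $\delta=\delta_0/k$.
\item Assumption~\ref{ass:slack} implies $\kappa\ge\delta/(2|\T|)$.
\item Suppose that $p$ does not depend on $\ell$, that $c_t(x,\ell)=c^0_t(x)+c^1_t(\ell)$, and that every induced flow admits a feasible policy. Then $\kappa>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Average the $k$ occupation measures $d^{(i)}$.

2) Let $L$ be induced with $g=G(L,L)>0$. Assumption~\ref{ass:slack} gives $d\in D(L)$ with $c_Ld\le\gamma_0+g-\delta$. For all small $\theta>0$, the point $L+\theta(d-L)$ has violation at most $g-\theta\delta$ and lies within distance $2|\T|\theta$ of $L$.

3) The constraints in \eqref{eq:cmdp} form a solvable linear system in which only the right-hand side depends on $L$. Hoffman's theorem \cite{Ho} bounds the distance to the solution set of such a system by a constant $H>0$, depending only on the matrix, times the largest residual. So for each induced $L$, some $d\in D(L)$ has $G(d,L)=0$ and $\|d-L\|_1\le H\,G(L,L)$. Hence $\kappa\ge1/H$.
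\end{proof}

By parts 1) and 2), Theorem~\ref{thm:exist} contains \cite[Theorem 3.1]{HL}.

\paragraph{Example~\ref{ex:errand}, continued.}
Let $b>1/|\T|$. We check Assumption~\ref{ass:slack} for the inequality version.
\begin{itemize}
\item If $m$ is not constant, start from $u=m$ and move a little mass from a busiest period to a quietest one. Then add a much smaller mass to the latter. Exposure falls and the number of trips rises.
\item If $m$ is a constant at most $1/|\T|$, take $u$ constant and slightly above $1/|\T|$.
\item If $m$ is a constant above $1/|\T|$, take $u$ constant and strictly between the two.
\end{itemize}
Now consider the equality version. The system $\sum_tu_t\le1$, $\sum_tu_tm_t\le b$ also satisfies Assumption~\ref{ass:slack}, with $u=0$. Any infeasible induced flow $L$ satisfies one of the two trip inequalities. Near $d=L$, the function $G(\cdot,L)$ therefore equals the violation of one of the two one-sided systems. The proof of Proposition~\ref{prop:compare}, part 2), is local and gives $\kappa>0$. In both versions, then, an NE exists for all continuous rewards exactly when $b>1/|\T|$.

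\begin{corollary}[Sharp thresholds]\label{cor:threshold}
Let Assumption~\ref{ass:cont} hold.
\begin{enumerate}[1)]
\item Let $k=1$. Let $\underline\gamma$ and $\overline\gamma$ be the least and greatest values of $c_LL$ over the equilibria of the unconstrained MFG with reward $-c$. If $\gamma_0>\overline\gamma$, then Assumption~\ref{ass:slack} holds and every continuous reward has an NE. If $\gamma_0<\underline\gamma$, then the reward $-c$ has none.
\item Let $p$ be independent of $\ell$, and let $[c_Ld]_i=d^\top(b_i+A_iL)$ with $b_i\ge0$ and $A_i$ symmetric positive semidefinite. If one induced flow $\hat L$ satisfies $c_{\hat L}\hat L<\frac34\gamma_0$, then Assumption~\ref{ass:slack} holds and every continuous reward has an NE. No larger constant can replace $\frac34$.
\end{enumerate}
\end{corollary}

\begin{proof}
1) The unconstrained equilibria form a compact set, which is nonempty by Lemma~\ref{lem:fp} with $\Lambda=\{0\}$. If Assumption~\ref{ass:slack} fails, some induced $L$ has $c_Ld\ge\max\{\gamma_0,c_LL\}$ for all $d\in D(L)$. This $L$ is an unconstrained equilibrium with cost at least $\gamma_0$, so $\gamma_0\le\overline\gamma$. For the second claim, an NE with reward $-c$ minimizes $c_Ld$ among feasible $d$, and hence among all $d\in D(L)$. Its cost is then at least $\underline\gamma$ and at most $\gamma_0$.

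2) We use the price-of-anarchy inequality from selfish routing \cite{RT,CSS}. Expanding $(\hat L-L/2)^\top A_i(\hat L-L/2)\ge0$ and using $b_i\ge0$ gives
\[
c_L\hat L\le c_{\hat L}\hat L+\tfrac14c_LL<\tfrac34\gamma_0+\tfrac14c_LL\le\max\{\gamma_0,c_LL\}.
\]
Since $\hat L\in D(L)$, Assumption~\ref{ass:slack} follows. For sharpness take Pigou's example, with one period and two actions. They cost $1$ and $m$, where $m$ is the fraction choosing the second. The least population cost is $\min_m(1-m+m^2)=\frac34$, while $\underline\gamma=1$. Apply part 1) with $\gamma_0$ just below $1$.
\end{proof}

\section{Optimal-Order Approximation of NE in Finite-player Games}\label{sec:N}

In the $N$-player game, initial states are independent with law $\mu_0$, and $L_t$ is replaced by the empirical distribution $L^N_t$ of the players' state-action pairs. Given the past, players randomize and move independently. Let $V^N(\sigma,\pi)$ and $C^N(\sigma,\pi)$ be the total expected reward and cost of a player who uses $\sigma$ while all others use $\pi$.

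\begin{definition}[$\epsilon$-NE of $N$-player games]
A profile of Markov policies is an $(\epsilon_1,\epsilon_2)$-NE if every player's expected cost is at most $\gamma_0+\epsilon_2$, and no unilateral deviation with expected cost at most $\gamma_0$ gains more than $\epsilon_1$.
\end{definition}

This is the notion of \cite{HL}, with the violation measured in the maximum norm. There, deviations are Markov policies. Our upper bounds also allow deviations that use the player's own state-action history, while our lower bounds use only Markov deviations. As in \cite{HL}, players do not observe $L^N_t$.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
There are $C_p\ge0$ and $B>0$ such that, for all $t$ and $x$, the map $\ell\mapsto p_t(\cdot\,|\,x,\ell)$ is $C_p$-Lipschitz, and $r_t(x,\cdot)$ and the entries of $c_t(x,\cdot)$ are $B$-Lipschitz and bounded in absolute value by $B$. Distributions carry the norm $\|\cdot\|_1$.
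\end{assumption}

This follows from \cite[Assumption 4]{HL}. We use the constants
\begin{gather*}
\rho=1+C_p,\qquad \Theta_t=\sum_{j=0}^t\rho^j,\qquad \Theta=\Theta_T,\\
\alpha_N=\frac{72\,B|\T|\,n^2\Theta^2}{N},\qquad \eta_N=6B|\T|\,\Theta\sqrt{\frac nN}.
\end{gather*}

\subsection{The Gaussian-Corrected Game}

Fix $\pi\in\Pi$. Define distributions on $\X$ by
\[
q_{\rm in}(s,a)=\mu_0(s)\pi_0(a\,|\,s),\qquad q_{t,x}(\ell)(s',a')=p_t(s'\,|\,x,\ell)\,\pi_{t+1}(a'\,|\,s').
\]
For $q\in\Delta(\X)$ and a standard Gaussian vector $\xi\in\R^{\X}$, let
\[
\zeta(q,\xi)=\sum_{y\in\X}\sqrt{q(y)}\,\xi_y\,(e_y-q),
\]
where $e_y$ is a unit vector. This is a centered Gaussian vector with covariance $\Sigma_q=\operatorname{diag}(q)-qq^\top$, and its entries sum to zero. For a vector $v$ whose entries sum to one, let $R(v)=v^+/\|v^+\|_1\in\Delta(\X)$. With independent standard Gaussian vectors $\xi$ and $\xi^{t,x}$, define
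\begin{equation}\label{eq:X}
\begin{gathered}
X_0=R\big(q_{\rm in}+N^{-1/2}\zeta(q_{\rm in},\xi)\big),\qquad X_{t+1}=R\big(\Phi_t(X_t)\big),\\
\Phi_t(z)=\sum_{x\in\X}\Big[z(x)\,q_{t,x}(z)+\sqrt{z(x)/N}\;\zeta\big(q_{t,x}(z),\xi^{t,x}\big)\Big].
\end{gathered}
\end{equation}
The dimension of this recursion does not depend on $N$, and without noise it gives $\Psi(\pi)$. The \emph{corrected data} are
\[
\bar p^\pi_t(\cdot\,|\,x)=\E\,p_t(\cdot\,|\,x,X_t),\qquad \bar r^\pi_t(x)=\E\,r_t(x,X_t),\qquad \bar c^\pi_t(x)=\E\,c_t(x,X_t).
\]
They define an ordinary CMDP on $\mathcal S$ and $\mathcal A$. Let $\bar V(\sigma,\pi)$ and $\bar C(\sigma,\pi)$ be the total expected reward and cost of $\sigma$ in it.

\begin{definition}[Corrected NE]
A policy $\pi\in\Pi$ is a corrected NE for $N$ players if $\sigma=\pi$ maximizes $\bar V(\sigma,\pi)$ subject to $\bar C(\sigma,\pi)\le\gamma_0-\alpha_N$.
\end{definition}

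\begin{theorem}[Exactly feasible $O(1/N)$-NE]\label{thm:N}
Let Assumptions~\ref{ass:slack} and \ref{ass:lip} hold, and let $N$ satisfy $\alpha_N+\eta_N\le\delta/4$.
\begin{enumerate}[1)]
\item A corrected NE for $N$ players exists.
\item If $\pi^N$ is any corrected NE, then $N$ copies of $\pi^N$ form an $(\epsilon_1,0)$-NE of the $N$-player game, where
\[
\epsilon_1=\alpha_N\Big(2+\frac{8B|\T|}{\delta}\Big)=O(1/N).
\]
\item As $N\to\infty$, every accumulation point of corrected NEs is an NE of the CMFG.
\end{enumerate}
\end{theorem}

\begin{remark}
By Proposition~\ref{prop:compare}, the theorem applies to every game covered by \cite[Theorem 5.1]{HL}. That theorem, and its exactly feasible version \cite[Corollary 5.2]{HL}, give the order $1/\sqrt N$ with a constant that grows like $(n\rho)^T$. Our constant is polynomial in $n$, although it remains exponential in $T$ when $C_p>0$. We do not claim that every CMFG NE is a limit of corrected NEs.
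\end{remark}

For uncorrected equilibria, the same estimates recover the rate of \cite{HL} without any feasibility assumption. In particular, they apply to the equilibrium of Theorem~\ref{thm:exist}.

\begin{proposition}\label{prop:plain}
Under Assumption~\ref{ass:lip}, let $\pi$ be a CMFG NE with multiplier $\lambda$. For every $N$, $N$ copies of $\pi$ form an $\big(\eta_N(2+\|\lambda\|_1),\,\eta_N\big)$-NE.
\end{proposition}

\subsection{Lower Bounds}

Both orders are best possible, even under the assumptions of \cite{HL}.

\begin{theorem}[Optimality of the rates]\label{thm:lower}
\leavevmode
\begin{enumerate}[1)]
\item There is a CMFG satisfying \textnormal{(SF)}, with data affine in $\ell$, such that for every $N\ge2$ every $(\epsilon_1,\epsilon_2)$-NE in Markov policies, symmetric or not, has $\epsilon_1\ge1/(2N)$.
\item There is a CMFG satisfying Assumption~\ref{ass:lip} and \textnormal{(SF)} with $\delta_0=1/2$ that has the following property. Let $0\le\tau<1/2$, and let $\pi$ be any NE for the threshold $\gamma_0-\tau$. If $N$ copies of $\pi$ form an $(\epsilon_1,\epsilon_2)$-NE for the threshold $\gamma_0$, then $\epsilon_1\ge1/\sqrt{12N}$. If $\tau=0$, then also $\epsilon_2\ge1/\sqrt{12N}$.
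\end{enumerate}
\end{theorem}

Part 1) is a statement about Markov policies. It uses the fact that a Markov player forgets its earlier action, which the population remembers at scale $1/N$. Wichardt \cite{Wi} showed that such imperfect recall can destroy exact equilibria in a two-player game.

\appendix
\section{Proofs of results in \S\ref{sec:N}}\label{app}

Let $W$ be the $1$-Wasserstein distance for $\|\cdot\|_1$. We apply it to random vectors through their laws. We use the mean central limit theorem in the following form \cite{Go}. If a sum of independent centered real variables $\chi_i$ has variance $s^2>0$, then its $W$-distance from $\mathcal N(0,s^2)$ is at most $s^{-2}\sum_i\E|\chi_i|^3$. In particular,
\begin{equation}\label{eq:bin}
W\big(\mathrm{Bin}(m,\theta),\ \mathcal N(m\theta,m\theta(1-\theta))\big)\le1\qquad\text{for all integers }m\ge0\text{ and }\theta\in[0,1].
\end{equation}
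Policies may use arbitrarily small probabilities, so we need a multivariate bound that is equally uniform. We obtain it by successive binomial conditioning, a standard device (see, e.g., \cite{Ca}).

\begin{lemma}\label{lem:mult}
For every integer $m\ge0$ and every probability vector $q$ on $n$ points,
\[
W\big(\mathrm{Mult}(m,q),\ \mathcal N(mq,m\Sigma_q)\big)\le3(n-1).
\]
\end{lemma}

\begin{proof}
We use induction on $n$. The cases $n=1$ and $m=0$ are trivial. Otherwise, order the points so that $q_1\le1/n$, and put $q'=(q_2,\dots,q_n)/(1-q_1)$. The first count is $U\sim\mathrm{Bin}(m,q_1)$. Given $U$, the other counts have law $\mathrm{Mult}(m-U,q')$. We make three replacements.

First, by induction, the multinomial vector is within distance $3(n-2)$ of
\[
\big(U,\ (m-U)q'+\sqrt{m-U}\,\Gamma\big),
\]
where $\Gamma\sim\mathcal N(0,\Sigma_{q'})$ is independent of $U$.

Second, replace $\sqrt{m-U}$ by $\sqrt{m(1-q_1)}$. This costs at most $1$, because $\E\|\Gamma\|_1\le\sum_i\sqrt{q_i'}\le\sqrt n$ and
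\[
\E\Big|\sqrt{m-U}-\sqrt{m(1-q_1)}\Big|\le\frac{\E|U-mq_1|}{\sqrt{m(1-q_1)}}\le\sqrt{q_1}\le\frac1{\sqrt n}.
\]

Third, replace $U$ by a Gaussian variable with the same mean and variance, independent of $\Gamma$. By \eqref{eq:bin}, this costs at most $\|(1,-q')\|_1=2$.

The resulting vector is Gaussian with mean $mq$. By the law of total covariance, it has the same covariance as the multinomial vector.
\end{proof}

Fix $\pi\in\Pi$. Let $Y_t$ be the empirical distribution when all $N$ players use $\pi$, and let $X_t$ be given by \eqref{eq:X}.

\begin{lemma}\label{lem:flow}
Under Assumption~\ref{ass:lip}, for every $t\in\T$,
\[
\big(\E\|Y_t-\Psi_t(\pi)\|_1^2\big)^{1/2}\le\Theta_t\sqrt{n/N},\qquad W(Y_t,X_t)\le30\,n^2\Theta_t/N .
\]
\end{lemma}

\begin{proof}
Fix $t<T$ and put $J_z(x,y)=z(x)\,q_{t,x}(z)(y)$. Each $q_{t,x}$ is $C_p$-Lipschitz, so
\begin{equation}\label{eq:J}
\|J_z-J_{z'}\|_1\le\rho\|z-z'\|_1 .
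\end{equation}
Hence $F_t(z)=\sum_xz(x)q_{t,x}(z)$ is $\rho$-Lipschitz, and it maps $\Psi_t(\pi)$ to $\Psi_{t+1}(\pi)$. Given the past, $Y_{t+1}-F_t(Y_t)$ is an average of $N$ independent centered vectors, each with expected squared Euclidean norm at most $1$. Thus $\E\|Y_{t+1}-F_t(Y_t)\|_1^2\le n/N$. The same bound holds for $Y_0-\Psi_0(\pi)$. Minkowski's inequality and induction give the first claim.

For the second claim, note that $Y$ is a Markov chain on the points of $\Delta(\X)$ with coordinates in $N^{-1}\mathbb Z$, which we call lattice points. Its transition law $P_t(\ell)$ is the law of $N^{-1}\sum_x\mathrm{Mult}(N\ell(x),q_{t,x}(\ell))$, with independent summands.

For lattice points $\ell$ and $\ell'$, we can pair $N(1-\|\ell-\ell'\|_1/2)$ players with equal state-action pairs. Under a maximal coupling, each pair separates with probability at most $C_p\|\ell-\ell'\|_1/2$. Therefore
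\begin{equation}\label{eq:P}
W\big(P_t(\ell),P_t(\ell')\big)\le\rho\|\ell-\ell'\|_1 .
\end{equation}

Now take any $z\in\Delta(\X)$ and a lattice point $z'$ with $\|z-z'\|_1\le n/N$. Applying Lemma~\ref{lem:mult} to each of the $n$ summands gives $W(P_t(z'),\Phi_t(z'))\le3n^2/N$. Next, write
\[
\Phi_t(z)=F_t(z)+N^{-1/2}\sum_{x,y}\sqrt{J_z(x,y)}\;\xi^{t,x}_y\,\big(e_y-q_{t,x}(z)\big).
\]
By \eqref{eq:J} and the Cauchy--Schwarz inequality,
\[
\sum_{x,y}\big|\sqrt{J_z}-\sqrt{J_{z'}}\big|\le\sum_{x,y}\sqrt{|J_z-J_{z'}|}\le n\sqrt{\rho n/N},\qquad \sum_{x,y}\sqrt{J_{z'}}\le n .
\]
Using the same Gaussian variables for $z$ and $z'$, we obtain
\[
\E\|\Phi_t(z)-\Phi_t(z')\|_1\le\frac{\rho n}N+\frac1{\sqrt N}\Big(2n\sqrt{\frac{\rho n}N}+n\,\frac{C_pn}N\Big)\le\frac{4\rho n^2}N .
\]
So $W(P_t(z'),\Phi_t(z))\le7\rho n^2/N$.

If the entries of $v$ sum to one and $w\in\Delta(\X)$, then $\|R(v)-v\|_1=2\|v^-\|_1\le\|w-v\|_1$. Applying $R$ therefore at most doubles the distance to any point of $\Delta(\X)$. Together with \eqref{eq:P}, this gives, for every lattice point $\ell$,
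\[
W\big(P_t(\ell),R(\Phi_t(z))\big)\le\rho\|\ell-z'\|_1+\frac{14\rho n^2}N\le\rho\Big(\|\ell-z\|_1+\frac{15n^2}N\Big).
\]
Integrating over an optimal coupling of $Y_t$ and $X_t$ yields
\[
W(Y_{t+1},X_{t+1})\le\rho\big(W(Y_t,X_t)+15n^2/N\big).
\]
Lemma~\ref{lem:mult} also gives $W(Y_0,X_0)\le6n/N$. Hence $W(Y_t,X_t)\le15n^2(\rho^t+\Theta_t-1)/N$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:payoff}
Under Assumption~\ref{ass:lip}, for every $\pi\in\Pi$ and every policy $\sigma$ that depends only on the player's own history,
\begin{align*}
|V^N(\sigma,\pi)-\bar V(\sigma,\pi)|&\le\alpha_N, & \|C^N(\sigma,\pi)-\bar C(\sigma,\pi)\|_\infty&\le\alpha_N,\\
|V^N(\sigma,\pi)-V(\sigma,\pi)|&\le\eta_N, & \|C^N(\sigma,\pi)-C(\sigma,\pi)\|_\infty&\le\eta_N .
\end{align*}
\end{lemma}

\begin{proof}
Let player 1 use $\sigma$. Fix $t$, and let $f$ be $r_t/B$ or an entry of $c_t/B$. We estimate $\E f(x_t^1,L^N_t)$ in three steps.

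\medskip\noindent\textbf{Step 1: remove the influence of player 1.}
Take a second system $(\tilde x^i)_{i\le N}$ in which everyone uses $\pi$, with empirical flow $Y$. Add a passive agent $\hat x$ who uses $\sigma$, moves according to $p_j(\cdot\,|\,\hat x_j,Y_j)$, and is not counted in $Y$.

Pair $x^i$ with $\tilde x^i$ for $i\ge2$, and pair $x^1$ with $\hat x$. The members of a pair start at the same state. While their histories agree, they take the same actions and their transitions are maximally coupled. Afterwards they move independently. Given the past, the different pairs and $\tilde x^1$ are updated independently. Let
\[
h_j=\frac2N\Big(1+\sum_{i\ge2}\mathbb P(\text{pair $i$ has separated by time $j$})\Big).
\]
Then $\E\|L^N_j-Y_j\|_1\le h_j$, and each pair separates at the next step with probability at most $C_ph_j/2$. Thus $h_0=2/N$ and $h_{j+1}\le\rho h_j$, so $h_j\le2\rho^j/N$. The pair $(x^1,\hat x)$ has separated by time $t$ with probability at most $\sum_{j<t}C_p\rho^j/N\le\rho^t/N$. Consequently,
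\begin{equation}\label{eq:s1}
\big|\E f(x^1_t,L^N_t)-\E f(\hat x_t,Y_t)\big|\le4\Theta/N .
\end{equation}

\medskip\noindent\textbf{Step 2: average the random environment.}
For signed kernels $K_0,\dots,K_{t-1}$ and a function $K_t$ on $\X$, define the multilinear form
\[
\J(K_0,\dots,K_t)=\sum_{x_0,\dots,x_t}\mu_0(s_0)\prod_{j\le t}\sigma_j(a_j\,|\,x_0,\dots,x_{j-1},s_j)\prod_{j<t}K_j(s_{j+1}\,|\,x_j)\;K_t(x_t).
\]
Put $\|K_j\|=\max_x\|K_j(\cdot\,|\,x)\|_1$ for $j<t$, and $\|K_t\|=\max_x|K_t(x)|$. Summing backwards in time shows that $|\J(K)|\le\prod_j\|K_j\|$. By telescoping,
\begin{equation}\label{eq:tel}
|\J(K)-\J(K')|\le\sum_j\|K_j-K_j'\|\qquad\text{if all arguments have norm at most }1.
\end{equation}

Let $Z_j=p_j(\cdot\,|\,\cdot,Y_j)$ for $j<t$, and $Z_t=f(\cdot,Y_t)$. The passive agent does not affect $Y$, so conditioning on the path of $Y$ gives $\E f(\hat x_t,Y_t)=\E\J(Z)$. Each $Z_j$ has norm at most $1$ and is a $b_j$-Lipschitz function of $Y_j$, where $b_j=C_p$ for $j<t$ and $b_t=1$. Since $C_p\Theta_j=\rho^{j+1}-1$,
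\begin{equation}\label{eq:sum}
\sum_{j\le t}b_j\Theta_j\le2\Theta .
\end{equation}

Write $\Delta_j=Z_j-\E Z_j$. Telescoping twice gives
\[
\J(Z)-\J(\E Z)=\sum_j\J(\E Z_{<j},\Delta_j,\E Z_{>j})+\sum_{i<j}\J(Z_{<i},\Delta_i,\E Z_{i+1},\dots,\E Z_{j-1},\Delta_j,\E Z_{>j}).
\]
The first sum has expectation zero. Each term of the second is at most $\|\Delta_i\|\|\Delta_j\|$ in absolute value. By Lemma~\ref{lem:flow}, $(\E\|\Delta_j\|^2)^{1/2}\le2b_j\Theta_j\sqrt{n/N}$. The Cauchy--Schwarz inequality and \eqref{eq:sum} now give
\begin{equation}\label{eq:s2}
|\E\J(Z)-\J(\E Z)|\le\frac12\Big(\sum_j2b_j\Theta_j\sqrt{n/N}\Big)^2\le\frac{8n\Theta^2}N .
\end{equation}
This expansion is in the kernels themselves, so it needs no derivative with respect to $\ell$.

\medskip\noindent\textbf{Step 3: pass to the Gaussian recursion.}
Let $\bar Z_j$ be defined like $\E Z_j$, with $X_j$ in place of $Y_j$. Then $B\,\J(\bar Z)$ is the time-$t$ term of $\bar V(\sigma,\pi)$, or of the relevant entry of $\bar C(\sigma,\pi)$. We have $\|\E Z_j-\bar Z_j\|\le b_jW(Y_j,X_j)$. By Lemma~\ref{lem:flow}, \eqref{eq:tel} and \eqref{eq:sum},
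\begin{equation}\label{eq:s3}
|\J(\E Z)-\J(\bar Z)|\le60\,n^2\Theta/N .
\end{equation}
The errors \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} add up to at most $72n^2\Theta^2/N$. Multiplying by $B$ and summing over $t$ gives the bounds with $\alpha_N$.

For the other two bounds, compare $Z_j$ with its value at $\Psi_j(\pi)$. By Lemma~\ref{lem:flow}, \eqref{eq:tel} and \eqref{eq:sum}, this changes $\E\J(Z)$ by at most $2\Theta\sqrt{n/N}$. Adding \eqref{eq:s1} gives at most $6\Theta\sqrt{n/N}$ per period, and hence the bounds with $\eta_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:N}]
Put $\gamma=\gamma_0-\alpha_N$. By Lemma~\ref{lem:payoff}, $\bar C$ and $C$ differ by at most $\alpha_N+\eta_N\le\delta/4$. By Assumption~\ref{ass:slack}, for each $\pi$ there is therefore a policy $\sigma$ with
\[
\bar C(\sigma,\pi)\le\max\{\gamma,\bar C(\pi,\pi)\}-\delta/2 .
\]
Suppose that $(\pi,\lambda)$ satisfies \eqref{eq:kkt1} for $(\bar V,\bar C)$, and that $\lambda_i>0$ only when $\bar C_i(\pi,\pi)\ge[\gamma]_i$. Testing \eqref{eq:kkt1} with this $\sigma$ gives
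\begin{equation}\label{eq:lam}
\frac\delta2\|\lambda\|_1\le\lambda^\top\big(\bar C(\pi,\pi)-\bar C(\sigma,\pi)\big)\le\bar V(\pi,\pi)-\bar V(\sigma,\pi)\le2B|\T| .
\end{equation}

1) For fixed Gaussian variables, $X_t$ is continuous in $\pi$. By dominated convergence, so are the corrected data. Apply Lemma~\ref{lem:fp} with $\Lambda=[0,M]^k$ and $M>4B|\T|/\delta$. For the resulting pair, $\lambda_i>0$ implies $\bar C_i(\pi,\pi)\ge[\gamma]_i$, and $\lambda_i<M$ implies $\bar C_i(\pi,\pi)\le[\gamma]_i$. By \eqref{eq:lam}, every $\lambda_i$ is less than $M$. So $(\pi,\lambda)$ is a KKT pair of $(\bar V,\bar C,\gamma)$, and $\pi$ is a corrected NE.

2) Let $\pi$ be any corrected NE. By duality it belongs to a KKT pair $(\pi,\lambda)$, and \eqref{eq:lam} gives $\|\lambda\|_1\le4B|\T|/\delta$. By Lemma~\ref{lem:payoff}, $C^N(\pi,\pi)\le\gamma+\alpha_N=\gamma_0$, so the profile is feasible.

Let $\sigma$ be a deviation with $C^N(\sigma,\pi)\le\gamma_0$. Then $\bar C(\sigma,\pi)\le\gamma+2\alpha_N$. In the corrected CMDP, $\sigma$ has the same occupation measure as some Markov policy. So \eqref{eq:kkt1} and \eqref{eq:kkt2} give
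\[
\bar V(\sigma,\pi)-\bar V(\pi,\pi)\le\lambda^\top\big(\bar C(\sigma,\pi)-\gamma\big)\le2\alpha_N\|\lambda\|_1 .
\]
By Lemma~\ref{lem:payoff} again, $V^N(\sigma,\pi)-V^N(\pi,\pi)\le2\alpha_N(1+\|\lambda\|_1)\le\epsilon_1$.

3) The multipliers are bounded uniformly in $N$. Moreover, $(\bar V,\bar C,\gamma)$ converges uniformly to $(V,C,\gamma_0)$, and $V$ and $C$ are continuous. Conditions \eqref{eq:kkt1} and \eqref{eq:kkt2} therefore pass to the limit along a subsequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
By Lemma~\ref{lem:payoff}, $C^N(\pi,\pi)\le\gamma_0+\eta_N$, and any deviation $\sigma$ that is feasible in the $N$-player game has $C(\sigma,\pi)\le\gamma_0+\eta_N$. By \eqref{eq:kkt1} and \eqref{eq:kkt2}, $V(\sigma,\pi)-V(\pi,\pi)\le\eta_N\|\lambda\|_1$. Passing from $V$ to $V^N$ adds at most $2\eta_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
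In both games $\mathcal A=\{-1,1\}^2$. We write $a=(a^1,a^2)$, and $m=(m^1,m^2)$ for the mean action under $\ell$. In this proof superscripts denote coordinates.

1) Let $T=1$ and $\mathcal S=\{-1,0,1\}$, and let all players start at $0$. Take $c\equiv0$ and $\gamma_0=1$, so that (SF) holds and every deviation is feasible. Write $\bar s$ for the mean state under $\ell$, and $\omega(v,w)=v^1w^2-v^2w^1$. Set
\[
r_0=2\,\omega(a,m),\qquad p_0(0\,|\,x,\ell)=\tfrac12,\qquad p_0(\pm1\,|\,x,\ell)=\tfrac14(1\pm m^1),\qquad r_1=4\cdot\mathbf 1_{\{s=0\}}\,a^1\bar s .
\]
Fix any Markov profile. Let $v_i\in[-1,1]^2$ be the mean action of player $i$ at time $0$. Let $u_i\in[-1,1]$ be the mean of its coordinate $a^1$ at time $1$ in state $0$. Put $w=\sum_jv_j$, $w_i=w-v_i$ and $\theta=1-1/N$.

Initial actions are independent and $\omega(a,a)=0$, so player $i$ expects $2\omega(v_i,w_i)/N$ at time $0$. Given the initial actions, the next states are independent. Each has mean $m^1/2$ and equals $0$ with probability $1/2$. So the expected reward at time $1$ is $\theta u_i\,\E m^1=\theta u_iw^1/N$. The total payoff $V_i$ thus satisfies
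\[
NV_i=2\,\omega(v_i,w_i)+\theta\,u_i\,(v_i^1+w_i^1).
\]
Since $\sum_i\omega(v_i,w_i)=\omega(w,w)=0$, the average of $NV_i$ over players is at most $\theta\|w\|_1$.

Player $i$ can deviate to a deterministic initial action $v$ with $\omega(v,w_i)=\|w_i\|_1$, and then always play $a^1=v^1$. This is a Markov policy, and its payoff $V_i'$ satisfies
\[
NV_i'\ge2\|w_i\|_1+\theta(1-\|w_i\|_1)\ge\|w_i\|_1+\theta .
\]
The average of the vectors $w_i$ is $\theta w$, so the average of $NV_i'$ is at least $\theta\|w\|_1+\theta$. Some player therefore gains at least $\theta/N\ge1/(2N)$.

2) Take $T=0$, one state, and
\[
r=-a^1\big(2m^1+|m^1|\big)+a^2,\qquad c=a^2+\tfrac12|m^1|,\qquad\gamma_0=0 .
\]
Playing $a^2=-1$ gives (SF) with $\delta_0=1/2$. An agent's own $a^1$ does not affect its cost, and if $m^1\ne0$ the optimal $a^1$ has the opposite sign. So every NE for the threshold $-\tau$ has $m^1=0$, and then $m^2=-\tau$.

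When $N$ players use this NE, their coordinates $a^1$ are independent uniform signs. Let $S$ be their sum and $\beta_N=\E|S|/N$. By H\"older's inequality,
\[
\beta_N\ge\frac{(\E S^2)^{3/2}}{N(\E S^4)^{1/2}}\ge\frac1{\sqrt{3N}} .
\]
By symmetry, fixing one sign does not change $\E|S|$. A player who chooses $a$ therefore has expected reward $-2/N-a^1\beta_N+a^2$ and expected cost $a^2+\beta_N/2$. The NE policy earns $-2/N-\tau$ at cost $\beta_N/2-\tau$. The deviation with $a^1=-1$ and $\E a^2=-\beta_N/2$ is feasible and earns $-2/N+\beta_N/2$. Hence $\epsilon_1\ge\beta_N/2\ge1/\sqrt{12N}$, and for $\tau=0$ also $\epsilon_2\ge\beta_N/2$.
\end{proof}

\end{document}
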